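# Optimal Parameter Choice from a Fixed Number of Runs of a Lipschitz Method with Poisson Data, and its Critical Count Levels

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how well one can choose among a fixed number of regularized solutions, given $m$ Poisson counts with means of a known order $\nu\ge1$ and a fixed number $q$ of additional runs of the reconstruction method. The method is a Lipschitz black box that fits the means to within the noise level. We find the minimax Kullback-Leibler regret for all $m$ and $\nu$, up to factors independent of both. With the two additional runs used by the REKL functional of Santos and De Pierro, it is $m^{-1/2}+m^{-1/3}\nu^{-1/4}$. The rate $m^{-1/2}$ is attainable exactly when $\nu\gtrsim m^{1/(2-2^{-\lceil q/2\rceil})}$. If the method is run only on integer data, the threshold is $m^{2/3}$ for every fixed $q$.

**Keywords:** regularization, Poisson noise, parameter choice, minimax lower bound, thinning, dithering.

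**Mathematics Subject Classification:** 65F22, 62C20, 65Y20.

## 1 Introduction

In emission tomography and other photon-limited inverse problems, an image $x$ has to be recovered from independent counts

$$b_i\sim \mathrm{Poisson}(\mu_i),\qquad \mu=f(x),\qquad i=1,\dots,m. \tag{1.1}$$

A regularization method turns a data vector $y$ into images $x_\lambda(y)$, where $\lambda$ is a penalty weight or an iteration number. Its influence operator is $A_\lambda(y)=\log f(x_\lambda(y))$, with scalar functions acting componentwise. We would like to use the $\lambda$ that minimizes

$$\mathcal K(\lambda)=\frac1m \mathrm{KL}\big(\mu,e^{A_\lambda(b)}\big),\qquad \mathrm{KL}(\mu,g)=\sum_i\Big(\mu_i\log\frac{\mu_i}{g_i}-\mu_i+g_i\Big), \tag{1.2}$$

but $\mu$ is unknown. Writing $L(y,g)=\sum_i(y_i\log g_i-g_i)$, Santos and De Pierro (Santos and De Pierro, 2009) proposed to minimize instead

$$\mathrm{REKL}(\lambda)=-\frac1mL\big(b,e^{A_\lambda(b)}\big)+\frac{w^t\mathrm{diag}(b_i)\,[A_\lambda(b+\delta w)-A_\lambda(b-\delta w)]}{2\delta\, w^tw}, \tag{1.3}$$

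where $w$ is standard normal and $\delta$ is small. They showed that (1.3) has the same expectation as (1.2), apart from a constant and Taylor remainders. The formula needs no knowledge of the method and only two additional runs of it. We ask how accurate any rule with such a budget can be.

For Gaussian noise and Lipschitz methods with bounded normalized risk, Stein's estimate is within $O(m^{-1/2})$ of the normalized squared loss (Bellec and Zhang, 2021). One random probe of the trace (Girard, 1989; Ramani, Blu and Unser, 2008) adds an error of the same order.

For Poisson noise, Hudson's identity (Hudson, 1978) gives an unbiased estimate that needs up to $m$ runs (Deledalle, 2017). Massa and Benvenuto (Massa and Benvenuto, 2020) proved that a close relative of (1.3) is asymptotically unbiased for smooth methods, when $m$ is fixed and the counts grow. Closest to our work is the coupled bootstrap (Oliveira, Lei and Tibshirani, 2022), which withholds a fraction of the photons for validation. Its bias and variance have been bounded in terms of that fraction and the number of runs. We know of no published lower bound covering all rules with a given number of runs at a given count level.

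We prove such a bound, and a matching upper bound, for Lipschitz methods that fit the means to within the noise level. The means are of order $\nu$, and the number of candidates and the number $q$ of additional runs are fixed. The Gaussian rate $m^{-1/2}$ turns out to need $m^{2/3}$ counts per bin with one or two runs, $m^{4/7}$ with three or four, $m^{8/15}$ with five or six, and so on. The improvement on $m^{2/3}$ is possible only by running the method on non-integer data, although (1.2) depends only on its values at integer data.

Section 2 states the hypotheses and proves two lemmas. Section 3 contains the theorem and its proof. Section 4 derives the critical count levels and examines (1.3), and Section 5 discusses the scope of the results.

## 2 The Parameter Choice Problem and Mathematical Preliminaries

Fix $B\ge1$ and an integer $N\ge2$. Norms are Euclidean unless indicated. For $m\ge1$ and real $\nu\ge1$, an *admissible problem* consists of a vector $\mu$ and maps $A_1,\dots,A_N:\mathbb R^m\to\mathbb R^m$ such that, for all $i,\lambda,y,y'$,

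$$\frac\nu2\le\mu_i\le2\nu,\qquad \|A_\lambda(y)-A_\lambda(y')\|\le\frac B\nu\|y-y'\|,\qquad E\|A_\lambda(b)-\log\mu\|^2\le \frac{B^2m}\nu. \tag{2.1}$$

The second condition holds, for example, if the fitted means are at least $\nu/B$ and depend nonexpansively on the data. The third says that their relative error is of the order of the relative noise $\nu^{-1/2}$. Any map is an influence operator, as one sees by taking $f$ to be the identity.

A *rule with $q$ runs* is a measurable, possibly randomized, procedure that knows $m$ and $\nu$. It receives $b$ and all the vectors $A_\lambda(b)$. It then chooses points $y^1,\dots,y^q\in\mathbb R^m$ adaptively, receives all the $A_\lambda(y^t)$ exactly, and returns $\hat\lambda$. The minimax regret is

$$R_q(m,\nu)=\inf_{\text{rules}}\ \sup_{\text{admissible problems}}E\Big[\mathcal K(\hat\lambda)-\min_\lambda\mathcal K(\lambda)\Big].$$

We write $R_q^{\mathbb Z}(m,\nu)$ when the points $y^t$ must lie in $\mathbb Z^m$, and call this the *integer case*.

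Let $\Delta_iF(y)=F(y+e_i)-F(y)$, and let $\mathcal P(\alpha)$ be the law of independent Poisson variables with means $\alpha_i$. The first lemma is a standard consequence of the isometry for Poisson integrals (Last, 2016).

**Lemma 2.1.** *Let $v\sim\mathcal P(\alpha)$, let $H:\mathbb R^m\to\mathbb R^m$ be $K$-Lipschitz, and put*

$$\mathcal I(H)=\langle v-\alpha,H(v)\rangle-\sum_iv_i\big(H_i(v)-H_i(v-e_i)\big).$$

*Then $E\,\mathcal I(H)^2\le\|\alpha\|_\infty E\|H(v)\|^2+\|\alpha\|_\infty^2mK^2$.*

*Proof.* Hudson's identity $E[v_iF(v)]=\alpha_iEF(v+e_i)$ gives $E[\mathcal I(H)F]=\sum_i\alpha_iE[H_i\Delta_iF]$. Also $\Delta_i\mathcal I(H)=H_i+\mathcal I(\Delta_iH)$. Using the first formula twice,

$$E\,\mathcal I(H)^2=\sum_i\alpha_iEH_i^2+\sum_{i,j}\alpha_i\alpha_jE[\Delta_iH_j\,\Delta_jH_i].$$

Finally, $\sum_{i,j}|\Delta_iH_j\Delta_jH_i|\le\sum_i\|\Delta_iH\|^2\le mK^2$. □

For $0<s\le m$, a *dither of size $s$* is a vector $\xi$ with independent coordinates, each standard exponential with probability $s/m$ and zero otherwise. Thus $E\|\xi\|^2=2s$. Adding continuous noise to counts is a known way of comparing them with Gaussian data (Brown, Carter, Low and Zhang, 2004). The next lemma measures what is gained by doing so on only some of the coordinates.

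**Lemma 2.2.** *Let $F:\mathbb R^m\to\mathbb R$ be $1$-Lipschitz. Let $v\sim\mathcal P(\alpha)$, $w\sim\mathcal P(\alpha')$ and a dither $\xi$ of size $s$ be independent. Then*

$$E\big(F(v+\xi)-F(w+\xi)\big)^2\le\frac{3m}s\big(\|\alpha\|_\infty+\|\alpha'\|_\infty+\|\alpha-\alpha'\|^2\big).$$

*Proof.* By mollification we may assume that $F$ is smooth. If $U$ is uniform on $[0,1]$ and independent of $\xi$, the density of $\xi_i+U$ at $x>0$ is $P(x-1\le\xi_i\le x)\le e^{1-x}$. This is at most $3m/s$ times the density of the continuous part of $\xi_i$. Hence, for every $y$,

$$\sum_iE(\Delta_iF(y+\xi))^2\le\sum_iE(\partial_iF(y+\xi+Ue_i))^2\le\frac{3m}sE\|\nabla F(y+\xi)\|^2\le\frac{3m}s. \tag{2.2}$$

Given $\xi$, the mean square in the lemma is the sum of two variances and a squared difference of means. We bound the variances by the Poisson Poincaré inequality $\mathrm{Var}\,\Phi(v)\le\sum_i\alpha_iE(\Delta_i\Phi(v))^2$ (Last, 2016). The difference of means is

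$$\int_0^1\sum_i(\alpha_i-\alpha_i')\,E[\Delta_iF(v_x+\xi)\mid\xi]\,dx,\qquad v_x\sim\mathcal P(x\alpha+(1-x)\alpha').$$

Apply Cauchy-Schwarz, average over $\xi$, and use (2.2) in all three terms. □

## 3 Main Theoretical Result

For $1\le n\le\lceil q/2\rceil$ put

$$\rho_n=\Big(\frac m{\nu^{2-2^{-n}}}\Big)^{1/(q+4-2n-2^{1-n})}. \tag{3.1}$$

In particular, $\rho_1=(m\nu^{-3/2})^{1/(q+1)}$.

**Theorem 3.1.** *Fix $q\ge1$, $N\ge2$ and $B\ge1$. For all $m\ge1$ and $\nu\ge1$, the minimax regrets over the class (2.1) satisfy*

$$R_q(m,\nu)\asymp\sqrt{\frac{\max(1,\min_n\rho_n)}m},\qquad R^{\mathbb Z}_q(m,\nu)\asymp\sqrt{\frac{\max(1,\rho_1)}m},$$

*with constants depending only on $q,N,B$. The upper bounds are attained by rules whose points $y^t$ are nonnegative and do not depend on the results of any run.*

*Proof.* Let $\rho=\max(1,\min_n\rho_n)$. Define

$$\kappa_n=\rho^{2-2^{1-n}}\nu^{2-2^{-n}}\ \ (n\ge0),\qquad k_0=\nu,\qquad k_j=\max_{1\le n\le\lceil j/2\rceil}\rho^{j+1-2n}\kappa_n\ \ (j\ge1).$$

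In the integer case, only $n=1$ is allowed in the minimum defining $\rho$ and in the maximum defining $k_j$. In both cases $\kappa_n$ is nondecreasing, and

$$\kappa_0=\nu,\qquad \kappa_{n+1}^2=\rho^2\nu^2\kappa_n,\qquad \rho k_q\ge m,\ \text{ with equality if }\rho>1. \tag{3.2}$$

We must show that the minimax regret is of order $\sqrt{\rho/m}$.

**The upper bound.** We combine thinning, as in the coupled bootstrap, with a telescoping sum, as in multilevel Monte Carlo (Giles, 2008). Lemma 2.2 will allow us to omit some terms of the sum. In this part $C$ depends only on $q$ and $B$.

Fix $n$ attaining the maximum in $k_q$, and set

$$c_j=\begin{cases}\min(m,\kappa_{\lceil j/2\rceil}),&1\le j\le2n-1,\\ \min(m,\rho^{j+1-2n}\kappa_n),&2n\le j\le q,\end{cases}\qquad p_j=\frac{c_j}{2m\nu}.$$

Then $1\le c_1\le\dots\le c_q$ and $c_q\ge m/\rho$. We generate three kinds of perturbation.

* Give each detected photon an independent uniform mark in $[0,1]$. Let $v^j$ count, bin by bin, the photons with mark at most $p_j$.
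* Put $\tilde\mu=\min(b-v^q,2\nu)$ and draw $w^j\sim\mathcal P(p_j\tilde\mu)$, independently given the marked photons.
* For $0\le l<n$, draw an independent dither $\xi^l$ of size $s_l=\min(m,\rho\kappa_l)$. The vector $\xi^0$ is used only in the analysis.

Run the method at

$$y^j=b-v^j+w^j+\begin{cases}\xi^{\lfloor j/2\rfloor},&2\le j\le2n-1,\\0,&\text{otherwise},\end{cases}\qquad j=1,\dots,q.$$

These vectors are nonnegative, and they are integer if $n=1$. Put $y^0=y^{q+1}=b$ and $J=\{1,\dots,q\}\setminus\{2l:1\le l<n\}$. The rule minimizes

$$\widehat{\mathcal K}(\lambda)=-\frac1mL\big(b,e^{A_\lambda(b)}\big)+\frac1m\sum_{j\in J}\Big\langle b-\frac{v^j}{p_j},\,A_\lambda(y^j)-A_\lambda(y^{j+1})\Big\rangle. \tag{3.3}$$

We shall prove that, for each $\lambda$,

$$E\Big(\mathcal K(\lambda)-\widehat{\mathcal K}(\lambda)-\frac1mL(b,\mu)\Big)^2\le\frac{C\rho}m. \tag{3.4}$$

Since $L(b,\mu)$ does not depend on $\lambda$, the regret is then at most $2\sqrt{NC\rho/m}$.

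Write $A=A_\lambda-\log\mu$, $z=b-\mu$ and $z^j=v^j/p_j-\mu$. By telescoping, $m$ times the difference in (3.4) equals

$$\begin{aligned}&\sum_{l=0}^{n-1}\langle z,A(y^{2l})-A(y^{2l+1})\rangle+\sum_{j\in J,\,j<q}\langle z^j,A(y^j)-A(y^{j+1})\rangle\\&\qquad+\big[\langle z,A(b)\rangle+\langle z^q,A(y^q)-A(b)\rangle\big].\end{aligned} \tag{3.5}$$

We show that each summand, and the bracket, has mean square at most $Cm\rho$.

Let $\mathcal F_j$ be generated by the photons with marks above $p_j$, together with their marks. Then $v^j\sim\mathcal P(p_j\mu)$ is independent of $\mathcal F_j$, the $w$'s and the dithers taken together. The Poisson means of $v^j_i$ and $w^j_i$ are at most $c_j/m\le1$, so $E\|v^j\|^4+E\|w^j\|^4\le Cc_j^2$. For $j\in J$, every size $c$ or $s$ occurring in $y^j$ or $y^{j+1}$ is at most $\rho c_j$. Therefore

$$E\|A(y^j)-A(y^{j+1})\|^2\le C\rho c_j/\nu^2\qquad(j\in J). \tag{3.6}$$

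*The second sum.* For $j<q$, the vector $v^j$ is independent of $(y^j,y^{j+1})$. The $j$-th term thus has mean square at most $(2\nu/p_j)\,C\rho c_j/\nu^2\le Cm\rho$.

*The bracket.* Let $d_i=A_i(b)-A_i(b-e_i)$, so that $|d_i|\le B/\nu$. Apply Lemma 2.1 to $b$ and $A$. Apply it also to $v^q$ and $H(\cdot)=A(y^q)-A(u+\cdot)$, conditionally on $u=b-v^q$ and $y^q$. With $\mathcal I_1,\mathcal I_2$ the two resulting variables, the bracket is

$$\mathcal I_1+\mathcal I_2/p_q+\sum_i(b_i-v_i^q/p_q)d_i.$$

By (2.1) and (3.6), $E\mathcal I_1^2\le Cm$ and $E\mathcal I_2^2/p_q^2\le Cm\rho$. Given $b$, the $v_i^q$ are independent binomials. The last sum therefore has mean square at most $2mB^2/(\nu p_q)=4B^2m^2/c_q\le Cm\rho$.

*The first sum.* Let $0\le l<n$ and $j\in\{2l,2l+1\}$, with $j\ge1$. Then

$$c_j^2\le\rho\nu^2s_l. \tag{3.7}$$

If $s_l=\rho\kappa_l$, this follows from (3.2). Otherwise $m<\rho\kappa_l\le\rho k_q$, so $\rho=1$ and $c_j\le m=s_l\le k_q\le\nu^2$, which again gives (3.7). We claim that

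$$E\big\langle z,\,A(b-v^j+w^j+\xi^l)-A(b+\xi^l)\big\rangle^2\le Cm\rho. \tag{3.8}$$

Put $u=b-v^j$ and split $z=(u-\mu)+v^j$. The part containing $v^j$ has mean square at most $Cc_j^2/\nu^2\le Cm\rho$. For the other part, condition on $\mathcal F_j$ and apply Lemma 2.2 to $\langle u-\mu,A(u+\cdot)\rangle$, which is $B\|u-\mu\|/\nu$-Lipschitz.

Both $u_i$ and $b_i-v_i^q$ are Poisson with mean within $1$ of $\mu_i$. Hence $E\|u-\mu\|^4$ and $E\|\tilde\mu-\mu\|^4$ are at most $Cm^2\nu^2$. The lemma gives the bound

$$\frac{Cm}{s_l\nu^2}\,E\Big[\|u-\mu\|^2\Big(\frac{c_j}m+p_j^2\|\tilde\mu-\mu\|^2\Big)\Big]\le\frac{Cm}\nu\Big(\frac{c_j}{s_l}+\frac{c_j^2}{\nu s_l}\Big)\le Cm\rho,$$

by (3.7) and $s_l\ge1$. This proves (3.8).

For $l\ge1$, two applications of (3.8) bound the $l$-th term of the first sum. For $l=0$, use (3.8) with $j=1$ and then remove $\xi^0$ from both arguments. The resulting change has mean square at most $C\nu^{-2}E\|z\|^2E\|\xi^0\|^2\le Cm\rho$, since $s_0\le\rho\nu$. This proves (3.4).

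**The lower bound.** It suffices to take $B=1$ and two candidates, labelled $+$ and $-$; further candidates can be copies. From now on $c$ and $C$ are positive constants depending only on $q$.

First take the constant operators $A_\pm=\log\nu\pm x$, with $x=1/(4\sqrt\nu)$. Let every $\mu_i$ equal $\nu\sinh(x)/x+\sigma\sqrt{\nu/m}/4$, where $\sigma=\pm1$. Both problems are admissible, and $\mathcal K(-)-\mathcal K(+)=\sigma/(8\sqrt m)$. The divergence between the two laws of $b$ is at most $1/3$. By Pinsker's inequality, every rule errs with probability at least $1/4$ for one value of $\sigma$. The regret is thus at least $1/(32\sqrt m)$.

We may therefore assume that $\rho\ge4$ exceeds a large constant depending on $q$. In particular, $\rho k_q=m$. We will surround $b$ by $q+1$ shells, one of which the rule must miss. The operators will be built so that the better candidate cannot be reliably identified from outside that shell.

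Put $r_0=\rho\nu/4$ and $r_j=\rho k_{j-1}$ for $j\ge1$. In the integer case put $r_j=\rho\nu/4$ for all $j$. Then

$$k_{j+1}\ge\rho k_j,\qquad k_{j+1}^2\ge\rho\nu^2r_j,\qquad r_j\ge\rho\nu/4,\qquad r_{j+1}\le k_{j+1}\qquad(j\ge0). \tag{3.9}$$

Only the second inequality, in the real case with $j\ge2$, needs an argument. If $k_{j-1}=\rho^{j-2n}\kappa_n$ with $2n\le j$, then $k_{j+1}\ge\rho^{j-2n}\kappa_{n+1}\ge\rho\nu\sqrt{k_{j-1}}$, as required. In the real case we also have $r_{j+1}\ge4r_j$.

*Step 1: the intensities.* Let $h=1/(2(q+2)\sqrt\nu)$. Independently for each bin, draw signs $\theta_i^0,\dots,\theta_i^q,\theta_i^*$ with joint probability proportional to $e^{\mu_i}\mu_i^{-\nu}$, where

$$\mu_i=\nu\exp\big(h(\theta_i^0+\dots+\theta_i^q+\theta_i^*)\big).$$

Then $|\log(\mu_i/\nu)|\le1/(2\sqrt\nu)$ and $|\mu_i-\nu|\le\sqrt\nu$. The joint probability of the signs and $b_i$ is proportional to $\mu_i^{b_i-\nu}/b_i!$, which factorizes. So, given $b$, all the signs are independent, and those of bin $i$ have mean $\tanh(h(b_i-\nu))$.

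Let $\beta$ equal $1$ on $[-\frac14,\frac14]$, vanish outside $(-\frac34,\frac34)$, and be linear in between. Its integer translates sum to $1$. Put

$$\tau(x)=\sum_{a\in\mathbb Z}\beta(x-a)\tanh(h(a-\nu)),\qquad\psi_i(x)=\theta_i^*-U_i\big(\theta_i^*+\tau(x)\big),$$

with independent $U_i$ uniform on $[0,1]$. The function $\tau$ is $2h$-Lipschitz and is constant within distance $1/4$ of each integer. Also $|\psi_i|\le1$.

Given $b$, the variable $\psi_i(b_i)$ is uniform on $[-\tau(b_i),1]$ if $\theta_i^*=1$, and on $[-1,-\tau(b_i)]$ otherwise. These cases have probabilities $(1\pm\tau(b_i))/2$. Hence the $\psi_i(b_i)$ are independent, uniform on $[-1,1]$, and independent of $(b,\theta^0,\dots,\theta^q)$.

They are nevertheless correlated with $\mu$. Let $\varphi$ be continuous and odd, with $\varphi(x)\ge\eta x/2$ on $[0,1]$ for some $\eta>0$. Writing $e^{h\theta_i^*}=\cosh h+\theta_i^*\sinh h$, we get

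$$E[\mu_i\varphi(\psi_i(b_i))]=\sinh(h)\,E\Big[\mu_ie^{-h\theta_i^*}\int_{|\tau(b_i)|}^1\varphi(x)\,dx\Big]\ge\frac{h\nu\eta}{16}, \tag{3.10}$$

because $\mu_ie^{-h\theta_i^*}\ge\nu/2$ and $E\tau(b_i)^2\le h^2E(b_i-\nu)^2\le3h^2\nu\le1/2$.

*Step 2: the operators.* Let $S(y)=\mathrm{dist}(y,\mathbb Z^m)^2$ and $g(x)=\min(1,\max(0,2-x))$. For $0\le j\le q$, let $\mathcal M_j$ contain each integer independently with probability $\pi_0=1/(16(q+1)^2)$. Define

$$T_j(y)=h^{-2}\|\theta^j-\tau(y)\|^2,\qquad \gamma_j(y)=g\Big(\mathrm{dist}\Big(\frac{6T_j(y)}{k_{j+1}},\mathcal M_j\Big)\Big)\,g\Big(\sqrt{S(y)/r_j}\Big).$$

Since $|\tau'(x)|\le8h\,\mathrm{dist}(x,\mathbb Z)$, we have $\|\nabla T_j\|\le32\sqrt S/h$ almost everywhere. Moreover $\gamma_j$ vanishes where $S\ge4r_j$. By (3.9),

$$\mathrm{Lip}(\gamma_j)\le C\Big(\frac{\sqrt{\nu r_j}}{k_{j+1}}+\frac1{\sqrt{r_j}}\Big)\le\frac C{\sqrt{\rho\nu}}. \tag{3.11}$$

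Put $\ell_j=\sqrt{\rho k_j}\le\sqrt m$ and $\eta_j=\sqrt{\nu/k_j}\le1$. For $0\le j\le q$, $1\le i\le m$ and $a\in\mathbb Z$, let $X_{jia}$ be independent smooth centered Gaussian fields on $\mathbb R^m$ with covariance

$$\Gamma_j(y,y')=\Big(\frac{1+\exp(-\|y-y'\|^2/\ell_j^2)}2\Big)^{(q+1)^2}.$$

This kernel is strictly positive definite. Denote its reproducing kernel Hilbert space by $\mathcal H_j$. Given numbers $\zeta_{jia}\in[-1,1]$, define

$$Y_{jia}=X_{jia}+\eta_j\zeta_{jia}\gamma_j,\qquad G_i(y)=\sum_{j=0}^q\frac{\ell_j}{\sqrt m}\sum_{a\in\mathbb Z}\beta(y_i-a)\sin Y_{jia}(y),$$

$$A_\pm=\log\nu\pm\varepsilon G/\nu. \tag{3.12}$$

Note that $|G_i|\le q+1$. The number $0<\varepsilon\le1/(2q+2)$ will be fixed in Step 6, and no constant $c$ or $C$ depends on it or on the rule. The operators (3.12) need not be admissible; Step 6 also corrects this.

A run at $y$ involves only the pairs in $I(y)=\{(i,a):\beta(y_i-a)>0\}$, at most two for each $i$. We may assume that the points $y^0=b,y^1,\dots$ are distinct, by omitting repeated runs. The *transcript* is the list of all $Y_{jia}(y^t)$ with $(i,a)\in I(y^t)$ and $0\le j\le q$.

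We use two ways of choosing $\zeta$.

* In the *reference model*, $\zeta_{jia}=\zeta_{ji}$ does not depend on $a$, and the $\zeta_{ji}$ are independent and uniform on $[-1,1]$.
* In *model $(j,\sigma)$*, where $\sigma=\pm1$, level $j$ alone is changed to $\zeta_{jia}=\sigma\psi_i(a)$.

The variables $U_i,\mathcal M_j,X_{jia},\zeta_{ji}$ and the rule's random seed are independent of each other and of $(\theta,b)$.

Let $n_j$ be an integer nearest to $6T_j(b)/k_{j+1}$, and let $\mathcal E$ be the event that $n_j\in\mathcal M_j$ for all $j$. It has probability $\pi_0^{q+1}$ and is independent of all the variables other than the $\mathcal M_j$, taken together. On $\mathcal E$, every $\gamma_j(b)$ equals $1$. Write $P_0$ and $P_{j,\sigma}$ for the two kinds of model conditioned on $\mathcal E$.

*Step 3: a shell is missed.* Put $D(y)=h^{-2}\|\tau(y)-\tau(b)\|^2$ and

$$V_0=\{b\},\qquad V_j=\{y:D(y)\le k_j,\ S(y)\le r_j\}\quad(1\le j\le q+1).$$

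These sets increase with $j$. The functions $\sqrt D$ and $\sqrt S$ are $2$-Lipschitz and $1$-Lipschitz respectively, and $S$ vanishes at integer points. So, for points at which runs are allowed,

$$y\in V_j,\quad y'\notin V_{j+1}\quad\Longrightarrow\quad\|y-y'\|\ge\ell_j/4. \tag{3.13}$$

Let $\mathcal B_j$ be the event that no $y^t$ lies in $V_{j+1}\setminus V_j$, and that $\gamma_j(y^t)=\mathbf 1_{V_j}(y^t)$ for all $t$. We claim that

$$P_0(\mathcal B_j)\ge\frac1{2(q+1)}\quad\text{for some }j\in\{0,\dots,q\}. \tag{3.14}$$

There are $q+1$ disjoint shells and $q$ runs. Fix $j$ whose shell is missed with $P_0$-probability at least $1/(q+1)$. Consider the ideal execution in which $\gamma_j$ is replaced by $\mathbf 1_{V_j}$. It chooses the same points as the actual execution, up to and including the first point where these two functions differ.

Given $b$, the ideal points are independent of $(\theta^j,\mathcal M_j)$ under $P_0$. Indeed, the pairs $(\theta^l,\mathcal M_l)$ are conditionally independent, and $\mathcal E$ constrains each pair separately. Conditioning on $\mathcal E$ does not change the law of $\theta^j$, nor that of $\mathcal M_j$ away from $n_j$. We may thus treat an ideal point $y$ as fixed. The difference

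$$T_j(y)-T_j(b)=D(y)-2h^{-2}\langle\theta^j-\tau(b),\tau(y)-\tau(b)\rangle$$

has mean $D(y)$ and variance at most $C\nu D(y)$. Outside the shell there are three cases.

* If $y\in V_j$, the difference has mean square at most $Ck_j^2$. Except with probability $C/\rho^2$, its absolute value is at most $k_{j+1}/12$, and then $\gamma_j(y)=1$.
* If $S(y)>r_{j+1}$, we are in the real case, and $\gamma_j(y)=0$.
* If $D(y)>k_{j+1}$, the difference exceeds $k_{j+1}/2$ except with probability $C\nu/D(y)\le C/\rho$. In that event $n_j$ is not among the at most four integers at distance less than $2$ from $6T_j(y)/k_{j+1}$. So $\gamma_j(y)=0$ except with further probability $4\pi_0$.

The total probability of failure is at most $q(C/\rho+4\pi_0)\le1/(2(q+1))$ for large $\rho$. This proves (3.14).

*Step 4: the rule often errs.* Keep this $j$. Choose $\sigma$ so that $\mathcal B=\mathcal B_j\cap\{\hat\lambda=-\sigma\}$ has $P_0(\mathcal B)\ge1/(4(q+1))$.

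By Step 1, we can realize the reference model by taking $\zeta_{ji}=\sigma\psi_i(b_i)$. Condition on the collection $\Xi$ of all variables other than the Gaussian fields. The two models then differ only by the shift

$$\gamma_j\,d_{ia},\qquad d_{ia}=\eta_j\sigma U_i\big(\tau(b_i)-\tau(a)\big),$$

in the mean of $Y_{jia}$.

Let $p_0,p_1,p_{-1}$ be the densities of the transcript with this shift multiplied by $0,1,-1$. By the chain rule, each is the Gaussian density of the observed values, computed as if the points visited had been fixed in advance. Thus

$$p_1p_{-1}=e^{-W}p_0^2,\qquad W=\mathbf d^t\Sigma^{-1}\mathbf d, \tag{3.15}$$

where $\mathbf d$ is the shift of the observed values and $\Sigma$ is their covariance for these fixed points.

We use two facts about reproducing kernels (Aronszajn, 1950). First, $W$ is the least value of $\sum_{i,a}\|u_{ia}\|_{\mathcal H_j}^2$ over functions interpolating $\mathbf d$. Second, a product of functions belongs to the space of the product kernel, with norm at most the product of their norms.

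For a transcript in $\mathcal B$, define

$$u(y)=1-\prod_{t:\,y^t\in V_j}\Bigg(1-\prod_{t':\,y^{t'}\notin V_j}\frac{1-\exp(-\|y-y^{t'}\|^2/\ell_j^2)}{1-\exp(-\|y^t-y^{t'}\|^2/\ell_j^2)}\Bigg).$$

Then $u=\mathbf 1_{V_j}=\gamma_j$ at every point visited. By (3.13), the denominators are at least $1-e^{-1/16}$. Each fraction, like the constant $1$, therefore has bounded norm for the kernel $(1+\exp(-\|y-y'\|^2/\ell_j^2))/2$. Expanding $u$ gives a bounded number of products of at most $(q+1)^2$ such functions. Hence $\|u\|_{\mathcal H_j}\le C$.

We interpolate $\mathbf d$ by $d_{ia}u$ if $(i,a)\in I(y^t)$ for some $y^t\in V_j$, and by zero otherwise. For $(i,a)\in I(y)$ we have $|\tau(a)-\tau(y_i)|\le4h\,\mathrm{dist}(y_i,\mathbb Z)$. So, for $y\in V_j$,

$$\sum_{(i,a)\in I(y)}d_{ia}^2\le64\eta_j^2h^2\big(D(y)+S(y)\big)\le128\,\eta_j^2h^2k_j\le C.$$

It follows that $W\le C$ on $\mathcal B$. By (3.15) and Cauchy-Schwarz,

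$$P_0(\mathcal B\mid\Xi)=\int_{\mathcal B}e^{W/2}\sqrt{p_1p_{-1}}\le C\sqrt{P_{j,\sigma}(\mathcal B\mid\Xi)}.$$

Averaging over $\Xi$, we obtain a constant $c_*>0$, depending only on $q$, with

$$P_{j,\sigma}(\hat\lambda=-\sigma)\ge c_*. \tag{3.16}$$

*Step 5: the error is costly.* We have

$$\mathcal K(-\sigma)-\mathcal K(\sigma)=\frac1m\sum_iZ_i,\qquad Z_i=2\sigma\Big(\frac{\varepsilon\mu_iG_i(b)}\nu-\nu\sinh\frac{\varepsilon G_i(b)}\nu\Big).$$

Under $P_{j,\sigma}$ every $\gamma_l(b)$ equals $1$. The $Z_i$ are therefore independent and identically distributed, with $|Z_i|\le C\varepsilon$.

The law of $G_i(b)$ is symmetric, so the hyperbolic sine has mean zero. The levels $l\ne j$ contribute nothing to $E[\mu_iG_i(b)]$. For standard normal $X$ we have $E\sin(X+x)=e^{-1/2}\sin x$. Applying (3.10) to $\varphi(x)=\sin(\eta_jx)$ gives

$$EZ_i\ge c\,\varepsilon h\ell_j\eta_j/\sqrt m\ge c\,\varepsilon\sqrt{\rho/m}.$$

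By Chebyshev's inequality, with a smaller $c$ and for large $\rho$,

$$P_{j,\sigma}\Big(\mathcal K(-\sigma)-\mathcal K(\sigma)\ge c\,\varepsilon\sqrt{\rho/m}\Big)\ge1-\frac C\rho\ge1-\frac{c_*}4. \tag{3.17}$$

*Step 6: making the operators admissible.* We alter $G$ on a set that the rule is unlikely to visit. Let $Q_l(y)$ be $\ell_l/\sqrt m$ times the largest operator norm of the Jacobian of $(X_{lia})_{(i,a)\in I(y)}$ on the closed ball of radius $\ell_l$ about $y$.

For fixed $y$ we have $EQ_l(y)\le C$. To see this, rescale so that $\ell_l=1$. Then $\sqrt m\,Q_l(y)$ is the supremum of the Gaussian process

$$(x,e,\omega)\longmapsto\sum_{(i,a)\in I(y)}\omega_{ia}\,\partial_eX_{lia}(y+x)$$

over three unit balls of total dimension at most $4m$. First and second derivatives of the fields in unit directions have variance at most $C$, independently of $m$, as one sees by restricting the kernel to a plane. The increments of the process are therefore dominated in mean square by those of $C\langle\mathbf g,(x,e,\omega)\rangle$, with $\mathbf g$ standard normal. The Sudakov-Fernique inequality says that such domination orders the expected suprema (Adler and Taylor, 2007). This gives the bound $C\sqrt m$.

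The same estimate holds at an adaptive point $y^t$ under $P_{j,\sigma}$. Given $\Xi$ and the earlier transcript, write $X=\hat X+\tilde X$, where $\hat X$ is the conditional mean. For fixed $y$, $Q_l(y)$ is a seminorm of the fields, so we can treat the two parts separately.

Adding an independent centered Gaussian field to $\tilde X$ restores the original law of $X$. By Jensen's inequality, $\tilde X$ contributes at most $C$ in expectation. The contribution of $\hat X$ is at most $C(m^{-1}\sum_{i,a}\|\hat X_{lia}\|^2_{\mathcal H_l})^{1/2}$. This sum of squared norms equals the sum of squares of the successive standardized prediction errors of the observations at level $l$. There are at most $2m(q+1)$ of these errors, each conditionally standard normal. Thus $E_{j,\sigma}Q_l(y^t)\le C$.

Let $\Omega=\{y:Q_l(y)\le\Lambda\text{ for all }l\}$. By Markov's inequality we can choose $\Lambda$, depending only on $q$, so that

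$$P_{j,\sigma}(\text{every point visited, including }b,\text{ lies in }\Omega)\ge1-c_*/4. \tag{3.18}$$

Let $y\in\Omega$, let $y'$ be arbitrary, and put $d=\|y-y'\|$. Pass from $y$ to $y'$ in level $l$ of $G$, first in the sines and then in the weights $\beta$. If $d\le\ell_l$, then by (3.11) the first change has norm at most

$$\Lambda d+\sqrt2\,\ell_l\eta_l\,\mathrm{Lip}(\gamma_l)\,d\le(\Lambda+C)d.$$

If $d>\ell_l$, it has norm at most $2\ell_l\le2d$. The second change has norm at most $4d$. So $G$ is $C_*$-Lipschitz on $\Omega$, with $C_*$ depending only on $q$. We take $\varepsilon=1/\max(C_*,2q+2)$.

In model $(j,\sigma)$ without conditioning, the events in (3.16), (3.17) and (3.18) occur together with probability at least $\pi_0^{q+1}c_*/2$. Fix values of $(\theta,U,\zeta,\mathcal M,X)$ for which their conditional probability is at least this large. Now $\mu$, $G$ and $\Omega$ are deterministic, and $b\sim\mathcal P(\mu)$.

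By Kirszbraun's theorem (Kirszbraun, 1934), the restriction of $G$ to $\Omega$ extends to $\mathbb R^m$ with the same Lipschitz constant. Project this extension onto $[-q-1,q+1]^m$ and use it in (3.12). The resulting operators are $1/\nu$-Lipschitz and satisfy $\|A_\pm-\log\mu\|_\infty\le\nu^{-1/2}$, so the problem is admissible. Executions that stay in $\Omega$ are unchanged, and so are their losses. Hence the regret is at least $c\sqrt{\rho/m}$. □

## 4 Application to Count Levels and to REKL

The theorem shows how additional runs can make up for missing photons.

**Corollary 4.1.** *For the class (2.1), with $q,N,B$ fixed, the following hold.*

1. *$R_1\asymp m^{-1/2}+m^{-1/4}\nu^{-3/8}$ and $R_2\asymp m^{-1/2}+m^{-1/3}\nu^{-1/4}$.*
2. *Along any sequence of pairs $(m,\nu)$, $R_q=O(m^{-1/2})$ if and only if $m=O(\nu^{2-2^{-\lceil q/2\rceil}})$.*
3. *Along any such sequence, $R_q^{\mathbb Z}=O(m^{-1/2})$ if and only if $m=O(\nu^{3/2})$.*

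*Proof.* For $q\le2$, and in the integer case, only $\rho_1$ occurs. In general, $\min_n\rho_n$ is bounded above exactly when the smallest of the bases in (3.1) is. The smallest base is the one with $n=\lceil q/2\rceil$. □

TABLE 1 - Order of the minimax regret, and critical count level

| $q$ | $\nu=1$ | $\nu=m^{1/2}$ | least order of $\nu$ giving $m^{-1/2}$ |
|---|---|---|---|
| 1 | $m^{-1/4}$ | $m^{-7/16}$ | $m^{2/3}$ |
| 2 | $m^{-1/3}$ | $m^{-11/24}$ | $m^{2/3}$ |
| 3 | $m^{-3/8}$ | $m^{-19/40}$ | $m^{4/7}$ |
| 4 | $m^{-2/5}$ | $m^{-27/56}$ | $m^{4/7}$ |
| 5 | $m^{-5/12}$ | $m^{-43/88}$ | $m^{8/15}$ |

For example, at $\nu=m^{4/7}$ three runs attain the Gaussian rate, whereas no fixed number of runs on integer data does. For $\nu\le\sqrt m$, no fixed number of runs of either kind attains it.

The functional (1.3) uses non-integer data, but its perturbations are too small to be effective over the class (2.1).

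**Proposition 4.2.** *There are absolute constants $c,m_0>0$ with the following property. Let $m\ge m_0$ and $\nu\ge1$. Suppose that a rule, with any number of runs, keeps all of them in $\{y:\|y-b\|_\infty\le1/4\}$ with probability at least $7/8$ on every admissible problem. Then its regret is at least $c$ on some admissible problem.*

*Proof.* Use Step 1 with $q=1$, and take $A_\pm(y)_i=\log\nu\pm\sigma\psi_i(y_i)/(2\sqrt\nu)$. Every such problem is admissible. Inside the cube the operators are constant, and they reveal only $(\sigma\psi_i(b_i))_i$. The joint law of this vector and $b$ does not depend on $\sigma$. So, for one value of $\sigma$, the rule returns $-\sigma$ with probability at least $3/8$.

The difference $\mathcal K(-\sigma)-\mathcal K(\sigma)$ is the average of the independent variables

$$\frac{\mu_i\psi_i(b_i)}{\sqrt\nu}-2\nu\sinh\frac{\psi_i(b_i)}{2\sqrt\nu}.$$

They are bounded by an absolute constant, since $|\mu_i-\nu|\le\sqrt\nu$. By (3.10), their mean is at least a positive absolute constant. For large $m$, the average exceeds half of that constant with probability at least $7/8$. It remains to fix suitable values of $\theta$ and $U$. □

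Since $P(\delta\|w\|_\infty>1/4)\le2me^{-1/(32\delta^2)}$, the proposition applies to REKL whenever $\delta\le(32\log(16m))^{-1/2}$. Its worst-case regret over (2.1) then does not tend to zero, while (3.3) achieves $O(m^{-1/3})$ with the same number of runs.

**Remark:** This does not contradict the results of Santos and De Pierro or of Massa and Benvenuto. The slopes of the operators just used change on the scale of a single count, so a Taylor expansion does not describe them on the scale of the noise.

## 5 Concluding Remarks

Over the class (2.1), and for a fixed number of runs and candidates, the functional (3.3) cannot be improved by more than a constant factor at any count level. The exponents come from two ways of increasing the number $k$ of photons withheld. One run takes $k$ to $\rho k$. Two runs sharing a dither take it to $\rho\nu\sqrt k$. The lower bound shows that no adaptive use of real-valued data does better than the best combination of these two steps.

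The results concern the worst case over black boxes. The difficult operators are specially constructed and depend on the true intensities. We have not shown that EM or ART satisfy (2.1) uniformly, or that they are difficult, and we have not tested (3.3) numerically. The constants depend on $q$, so nothing is claimed for budgets that grow with $m$. It remains to determine the critical count levels under bounds on higher derivatives, and for sinograms whose intensities span several orders of magnitude.
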